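\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\DeclareMathOperator{\poly}{poly}
\renewcommand{\algorithmicrequire}{\textbf{input}}

\title{Coding Sets with Asymmetric Information by Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of sending a set $S\subseteq[N]$ in a single message when a prior $\mu$ on the items is available to the decoder alone. Andoni, Ghaderi, Hsu, Rubenstein and Weinstein gave a linear scheme with $\poly(N)$ decoding time whose length is within a factor $O(\lg\lg N)$ of the Huffman cost $\sum_{i\in S}\lg 1/\mu(i)$, for any error probability $\delta\ge 1/\lg N$. Their proof splits the prior into probability scales, and handles each scale by universe reduction and Reed--Solomon decoding.

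We give a simpler proof, which uses neither probability scales nor algebraic codes. The encoder sends short random linear hashes of random subsamples of $S$, and the decoder looks each one up in a single list of polynomial size. The analysis is one induction, whose step is Markov's inequality. The competitive ratio is $O(\lg 1/\delta)$, with no dependence on $N$. This implies the original theorem and also answers a question raised by its authors.
\end{abstract}

\section{Introduction}

We consider the following transmission problem, introduced by Andoni, Ghaderi, Hsu, Rubenstein and Weinstein \cite{AGHRW}. An encoder holds a subset $S$ of $[N]:=\{1,\dots,N\}$, and a decoder holds a distribution $\mu$ on $[N]$. If the encoder also knew $\mu$, it could spend about $\lg 1/\mu(i)$ bits on each item $i\in S$, where $\lg$ is the base-$2$ logarithm. The aim is to come close to this cost without knowing $\mu$ and without any feedback from the decoder. In addition, decoding should take $\poly(N)$ time, and the message should be a \emph{linear} function of the indicator vector $\one_S\in\F_2^N$, so that it is easy to update when $S$ changes.

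The main theorem of \cite{AGHRW} meets these requirements with a multiplicative overhead of $O(\lg\lg N)$. We give a short, self-contained proof of that theorem, in a stronger form.

\subsection{Relation to Prior Literature}

The only earlier proof that we know of is the one in \cite{AGHRW}. It divides the universe into about $\lg\lg N$ classes according to the magnitude of $\lg 1/\mu(i)$. Each class gets its own reduced universe, sparsity bound and collision analysis, and is recovered by Reed--Solomon syndrome decoding. We keep three elementary ingredients of that paper: raising very small probabilities to order $1/N$, subtracting decoded items by linearity, and exhaustive decoding of a random linear code. The last appears there as an exponential-time warm-up. Our point is that this warm-up already suffices if it is applied to subsamples of $S$.

Decoding by repeatedly ``peeling'' recovered items is familiar from invertible Bloom lookup tables (IBLTs) \cite{GM}, and shrinking a residual over independent rounds is standard in sparse recovery \cite{GLPS}. Our sampling rates $2/t$, for $t=2,3,\dots$, are exactly those of the rateless IBLT of Yang, Gilad and Alizadeh \cite{YGA}. That scheme has no prior, peels only samples that contain a single item, and is analyzed asymptotically by density evolution. We peel any sample of small total cost, and use a direct induction that is valid at every size. IBLTs whose cells can decode several items appear, for example, in \cite{KPW}. Exhaustive decoding of logarithmic-size pieces goes back to concatenated codes \cite{Forney}, and Smith \cite{Smith} combines it with random permutations for information reconciliation.

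Other kinds of decoder-side information have been studied as well. Cheng and Li \cite{CL} let the decoder know disjoint subsets of positions, each containing a bounded number of differences, and come within a factor $O((\lg\lg N)^2)$ of the optimum in near-linear time. Liu, Xu, Yang and Zhou \cite{LXYZ} let the decoder know one set that covers all but a bounded number of items of $S$. They too search exhaustively in random linear codes on small random pieces, as part of a recursive construction.

\subsection{Formal Problem Setup}

We use the model of \cite{AGHRW}. The two parties share public randomness, in the form of uniformly random hash functions and matrices. The encoder $\Enc$ maps subsets of $[N]$ to messages of at most $m$ bits and does not depend on $\mu$. It is \emph{linear} if $\Enc(S)=M\one_S$ for a matrix $M$ over $\F_2$ determined by the public randomness. For running times, we take the entries of $\mu$ to be rationals of $\poly(N)$ bits.

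\begin{definition}[\cite{AGHRW}]
A pair $(\Enc,\Dec)$ is an $\alpha$-competitive \emph{Huffman-asymmetric-coding} scheme, with message length $m$ and error probability $\delta$, if $\Pr[\Dec_\mu(\Enc(S))=S]\ge 1-\delta$ for every distribution $\mu$ on $[N]$ and every $S\subseteq[N]$ such that
\begin{equation}\label{eq:huffman}
\sum_{i\in S}\lg 1/\mu(i)\ \le\ m/\alpha .
\end{equation}
\end{definition}

\subsection{Our Results}

The statement that we reprove is the following.

\begin{theorem}[{\cite[Theorem 1.5]{AGHRW}}]\label{thm:old}
For $m>\lg N+4$ and $\delta\ge 1/\lg N$, some linear Huffman-asymmetric-coding scheme with message length $m$ and error probability $\delta$ is $O(\lg\lg N)$-competitive and decodes in $\poly(N)$ time.
\end{theorem}

Our proof needs neither lower bound on the parameters, and its ratio does not involve $N$.

\begin{theorem}[Main; see Section~\ref{sec:main}]\label{thm:main}
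For all integers $N,m\ge1$ and all $\delta\in(0,1)$, some linear Huffman-asymmetric-coding scheme with message length $m$ and error probability $\delta$ is $\alpha$-competitive for $\alpha=10^4\lceil\lg 1/\delta\rceil$, and encodes and decodes in $\poly(N)$ time.
\end{theorem}

If $\delta\ge1/\lg N$, then $\alpha\le 10^4\lceil\lg\lg N\rceil$, so Theorem~\ref{thm:old} follows. We have not tried to optimize the constant.

\subsection{Technical Overview of Theorem~\ref{thm:main}}

Give item $i$ the weight $\lg1/\mu(i)$, capped at $\lg N$. Only $\poly(N)$ sets have total weight $O(\lg N)$, so such a set can be identified from an $O(\lg N)$-bit random hash by trying all candidates. It does not matter whether the set consists of many likely items or a few unlikely ones. This is why we have no need for probability scales.

A set of larger weight $m^*$ is recovered in $O(m^*/\lg N)$ rounds, numbered downwards, each costing one hash. Round $t$ samples the items at rate $2/t$, and the decoder tries to identify the sampled items that it is still missing. Suppose that the missing weight is at most a small multiple of $t\lg N$. Then, by Markov's inequality, each missing item is recovered with probability at least $1/t$. The expected missing weight therefore shrinks by the factor $(t-1)/t$, just as the round number does, and the same reasoning applies to the next round. The final round has rate $1$ and collects whatever remains. This gives a small constant error probability, which a majority vote reduces to $\delta$.

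\subsection{Discussion and Open Problems}

The analysis in \cite{AGHRW} gives the ratio $O(\lg\lg N+\lg1/\delta)$, and the first open question there asks whether $O(\lg 1/\delta)$ is possible with polynomial decoding time. Theorem~\ref{thm:main} shows that it is. The stronger form of that question, which asks for an \emph{additive} overhead of $O(\lg1/\delta)$, is not settled here. Nor do we address their question about sublinear decoding time: our decoder scans up to $32N^2$ candidates in every round.

\section{A Basic Step: Random Linear Codes for Light Sets}\label{sec:light}

Fix $N\ge2$, a distribution $\mu$ on $[N]$, and an integer $\lambda$ with $1\le\lambda\le\lceil\lg N\rceil$. Define nonnegative weights of items and sets by
\[
w(i):=\lg\frac{1}{\max\{\mu(i),1/N\}},\qquad w(T):=\sum_{i\in T}w(i).
\]
Call a set $T\subseteq[N]$ \emph{light} if $w(T)\le2\lambda$, and let $L$ be the list of light sets. The following lemma adapts the calculations of \cite[Claim A.1 and Lemma 2.1]{AGHRW}; we prove it in full.

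\begin{lemma}\label{lem:light}
The list $L$ has at most $2^{2\lambda+3}\le32N^2$ members and can be built in $\poly(N)$ time. Moreover, for any fixed $X\subseteq[N]$, light or not, and a uniformly random $C\in\F_2^{\ell\times N}$,
\[
\Pr\bigl[\,C\one_T=C\one_X\text{ for some light }T\ne X\,\bigr]\ \le\ 2^{2\lambda+3-\ell}.
\]
\end{lemma}

\begin{proof}
Since $\sum_i2^{-w(i)}\le\sum_i(\mu(i)+1/N)=2$, we have
\[
|L|\cdot2^{-2\lambda}\ \le\ \sum_{T\subseteq[N]}2^{-w(T)}\ =\ \prod_{i\in[N]}\bigl(1+2^{-w(i)}\bigr)\ \le\ e^2\ <\ 8 .
\]
Subsets of light sets are light, so we can build $L$ from $\emptyset$ by trying to extend each set found by each item larger than all of its elements. This takes at most $N|L|$ tests of the inequality $\prod_{i\in T}\max\{\mu(i),1/N\}\ge4^{-\lambda}$. Finally, for $T\ne X$ the vector $C(\one_T-\one_X)$ is uniform in $\F_2^\ell$, and a union bound over $L$ gives the last claim.
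\end{proof}

\section{Main Result: $O(\lg1/\delta)$-competitive Coding Scheme}\label{sec:main}

We now prove Theorem~\ref{thm:main}. The construction consists of independent copies of a constant-error scheme, which we call the \emph{subsampling scheme}.

\subsection{Description of the Subsampling Scheme}

Let $N\ge2$, and let $m^*$ be an integer with $1\le m^*\le N$. Set
\[
\lambda:=\min\{m^*,\lceil\lg N\rceil\},\qquad n:=128\lceil m^*/\lambda\rceil,\qquad \ell:=3\lambda+15 .
\]
For each $t=2,\dots,n$, the public randomness supplies a uniformly random function $h_t\colon[N]\to[t]$ and a uniformly random matrix $C^{(t)}\in\F_2^{\ell\times N}$, all independent. Let $A_t:=\{i:h_t(i)\le2\}$. Thus $A_t$ contains each item independently with probability $2/t$, and $A_2=[N]$. The encoder and the decoder are Algorithms~\ref{alg:enc} and~\ref{alg:dec}.

\begin{algorithm}[ht]
\caption{$\Enc$ for the subsampling scheme}\label{alg:enc}
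\begin{algorithmic}[1]
\REQUIRE a set $S\subseteq[N]$.
\RETURN $(y^{(2)},\dots,y^{(n)})$, where $y^{(t)}:=C^{(t)}\one_{S\cap A_t}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Dec_\mu$ for the subsampling scheme}\label{alg:dec}
\begin{algorithmic}[1]
\REQUIRE a message $(y^{(2)},\dots,y^{(n)})$ and the prior $\mu$.
\STATE Build the list $L$ of light sets, and set $\hat S:=\emptyset$.
\FOR{$t=n,n-1,\dots,2$}
\STATE Let $z:=y^{(t)}-C^{(t)}\one_{\hat S\cap A_t}$.
\STATE If $C^{(t)}\one_T=z$ for some $T\in L$, take the first such $T$ and set $\hat S:=\hat S\cup T$.
\ENDFOR
\RETURN $\hat S$.
\end{algorithmic}
\end{algorithm}

The encoder is linear and does not use $\mu$. Its message has fewer than
\[
n\ell\ \le\ (256m^*/\lambda)\cdot18\lambda\ \le\ 5000\,m^*
\]
bits. Since $n\le128N$, Lemma~\ref{lem:light} shows that both algorithms run in $\poly(N)$ time.

\subsection{Analysis of the Subsampling Scheme}

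\begin{theorem}\label{thm:sub}
For every distribution $\mu$ on $[N]$ and every $S$ with $\sum_{i\in S}\lg1/\mu(i)\le m^*$, the subsampling scheme satisfies $\Pr[\Dec_\mu(\Enc(S))\ne S]\le1/16$.
\end{theorem}

Before proving this, we deduce the main theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r:=\lceil\lg1/\delta\rceil$, so that $\alpha=10^4r$. Two ranges of $m$ are trivial. If $m\ge N$, send $\one_S$. If $m<\alpha$, then Eqn.~\eqref{eq:huffman} forces $\mu(i)>1/2$ for all $i\in S$. There is at most one such item and the decoder knows it, so the single linear bit $|S|\bmod2$ determines $S$.

Otherwise $\alpha\le m<N$. Take $m^*:=\lceil m/\alpha\rceil\le2m/\alpha$, run $r$ independent copies of the subsampling scheme, and output the most frequent answer. The total length is at most $5000\,m^*r\le m$, and the time is $\poly(N)$ because $r<N$. An error requires at least $r/2$ copies to fail. By Theorem~\ref{thm:sub} and a union bound over sets of copies, this has probability at most $2^r\cdot16^{-r/2}=2^{-r}\le\delta$.
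\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
We have $w(S)\le m^*$, and so $w(i)\le\min\{m^*,\lg N\}\le\lambda$ for every $i\in S$. Let $\varepsilon:=2^{2\lambda+3-\ell}=2^{-\lambda-12}$. For $R\subseteq S$ and $2\le t\le n$, let $f_t(R)$ be the probability that rounds $t,t-1,\dots,2$ of the decoder, run on $\Enc(S)$ starting from $\hat S=S\setminus R$, end with $\hat S\ne S$. We prove by induction on $t$ that
\begin{equation}\label{eq:induction}
f_t(R)\ \le\ \frac{4\,w(R)}{t\lambda}+t\varepsilon\qquad\text{for all }R\subseteq S .
\end{equation}
We may assume that $w(R)\le t\lambda/4$, since otherwise the right side exceeds $1$.

Let $X:=R\cap A_t$. Define $R':=R\setminus X$ if $X$ is light, and $R':=R$ otherwise. By linearity, round $t$ computes $z=C^{(t)}\one_X$. As $C^{(t)}$ is independent of $X$, Lemma~\ref{lem:light} shows that, except with probability at most $\varepsilon$, no light set other than $X$ matches $z$. In that case the round ends with $\hat S=S\setminus R'$.

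If $t=2$, then $X=R$ and $w(R)\le\lambda/2$. Hence $R'=\emptyset$ and $f_2(R)\le\varepsilon$, which proves the base case.

Now let $t>2$. Fix $i\in R$ and condition on the event $i\in A_t$, which has probability $2/t$. The expected weight of $X\setminus\{i\}$ is then at most $2w(R)/t\le\lambda/2$. By Markov's inequality, this weight is at most $\lambda$ with probability at least $1/2$, and in that case $X$ is light because $w(i)\le\lambda$. Therefore $\Pr[i\notin R']\ge1/t$, and summing over $i\in R$ gives
\[
\E[w(R')]\ \le\ \frac{t-1}{t}\,w(R).
\]
The randomness of rounds $t-1,\dots,2$ is independent of that of round $t$. The induction hypothesis thus yields
\[
f_t(R)\ \le\ \varepsilon+\E[f_{t-1}(R')]\ \le\ \frac{4\,\E[w(R')]}{(t-1)\lambda}+t\varepsilon\ \le\ \frac{4\,w(R)}{t\lambda}+t\varepsilon ,
\]
which proves Eqn.~\eqref{eq:induction}.

Finally, either $m^*=\lambda$ or $m^*\le N\le2^\lambda$, and in both cases $n\le2^{\lambda+7}$. The error probability is therefore
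\[
f_n(S)\ \le\ \frac{4m^*}{n\lambda}+n\varepsilon\ \le\ \frac1{32}+\frac1{32}\ =\ \frac1{16}.\qedhere
\]
\end{proof}

\end{document}
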